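# Universally Competitive Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bandits with Knapsacks* (BwK) the best competitive ratio is $1$ for stochastic inputs and $1/\rho$ for adversarial ones, where $\rho$ is the per-round budget. Work on the cases in between fixes a restriction on the adversary, such as the approximate stationarity of Fikioris and Tardos, and analyzes that restriction. We treat all restrictions of this kind at once. A *world* is any set from which the adversary must pick each round's expected rewards and consumptions. Its *ratio* $\gamma$ is the best competitive ratio of an algorithm designed for that set.

We give one efficient bandit algorithm that is told nothing about the world and, with $d$ resources, has competitive ratio $O(\gamma\log 2d+\gamma\log^2 2\gamma+\log(1/\rho))$ in every world. The guarantee holds with high probability against adaptive adversaries. The first and last terms are necessary. The middle term can be lowered to $\gamma\log^{1+\varepsilon}2\gamma$, but not to $\gamma\log 2\gamma$. We also determine the ratio of every world up to a factor $O(\log 2d)$. Up to this factor, an adversary that announces its whole plan except for one stopping time is as strong as any other.

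## 1 Introduction

In BwK [BKS13] a player picks one of $K$ actions in each of $T$ rounds. An action earns a reward and consumes $d$ resources, each with budget $B=\rho T$. If the rounds are i.i.d., the player can match the best fixed distribution of actions up to sublinear regret. If they are adversarial, the best competitive ratio for fixed $\rho$ is $1/\rho$ [CCK22, FT23], which is poor exactly when the budget matters.

Fikioris and Tardos [FT23] asked for guarantees between these extremes, from an algorithm that is not told how adversarial its input is. They let each action's expected reward and consumption vary by factors $\sigma_r$ and $\sigma_c$, and obtain a $\rho+\sigma_r(\sigma_c-\rho)^+$ fraction of the benchmark.

Such a measure can miss very easy inputs. Suppose the only non-null action has, in each round, reward and consumption both $1$ or both $0$. Then $\sigma_r=\sigma_c=0$, and pacing at rate $\rho$ loses a factor $1/\rho$ when only the first $B$ rounds are good. Yet always playing the action is optimal. Other inputs are easy because the return on spending is stable, or because a cheap action is nearly as good as the expensive ones.

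We ask whether a measure has to be chosen at all. Call the expected rewards and consumptions of a round its *environment*, and call any set of environments a *world*. A stochastic input lies in a one-point world and an approximately stationary input lies in a box. Adversarial BwK is the world of all environments. Can one algorithm compete, in every world, with the best algorithm for that world?

**Overview of our results.** We show that it can, and we identify what each missing piece of information costs. Besides the ratio $\gamma$, one more number matters: the world's *floor*, the per-round value of its poorest i.i.d. input. Let $\psi$ be any nondecreasing function with $\sum_{k\ge0}1/\psi(2^k)\le1$, for example $\psi(\gamma)=2\log_2^2(2\gamma)$. Theorem 5.3 gives the following ratios.

| The player knows | Competitive ratio | The last term is needed by |
|---|---|---|
| the floor and $\gamma$ | $O(\gamma\log 2d)$ | Theorem 6.1(a) |
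| the floor | $O(\gamma\log 2d+\gamma\psi(\gamma))$ | Theorem 6.1(b) |
| nothing | $O(\gamma\log 2d+\gamma\psi(\gamma)+\log(1/\rho))$ | Theorem 6.1(c) |

The algorithm that defines $\gamma$ knows the world, has full feedback and unlimited computation, and faces a noiseless oblivious adversary. Ours has bandit feedback, faces a noisy adaptive adversary, and solves one linear program per round. Its additive loss is $\widetilde O(\sqrt{KT}/\rho)$, as in [FT23] up to logarithmic factors.

The proof explains what makes a world hard. In a *ladder* (Section 3), the adversary announces a sequence of phases and hides only the phase after which it will switch to the floor. This is the spend-or-save dilemma of [ISSS19], and the best response to it solves a linear program. Corollary 5.4 shows that ladders determine the ratio of every world up to a factor $O(\log 2d)$. Thus, with a constant number of resources, no other source of uncertainty costs more than a constant factor.

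Our algorithm (Section 4) builds a ladder out of the rounds it has seen, and spends in proportion to the hardness of that ladder. Large spending therefore proves that the world is hard for every algorithm. The main step is to show that this cautious spending still keeps up with the benchmark.

**Related work.** For adversarial BwK, [ISSS19] and [KS20] give ratios $O(d\log T)$ and $O(\log d\log T)$. The algorithms of [CCK22] and, for online allocation, [BLM23] serve several specified input models at once. Regret bounds are known under limited variation, few switches, or limited corruption of the constraints [LJL22, SSF23, S+26], and against benchmarks that spend almost evenly [B+25]. To our knowledge, no earlier result compares a BwK algorithm with the optimal algorithm for an arbitrary class. The goal is similar in spirit to instance optimality [ABC17] and opportunistic approachability [BMS13].

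The closest technique is to spend just enough to maintain a target ratio. It goes back to one-way trading [EFKT01]. Lin et al. [L+19] prove it optimal among deterministic algorithms for one resource and concave revenues seen before acting. Their proof sorts the rounds by marginal price. Sorting is not available for the BwK benchmark, because moving a costly round forward can make a good fixed distribution infeasible. We instead maintain a subsequence with increasing prices, by a weighted form of patience sorting [AD99].

We also use exponential resource prices [AAP93] and the benchmark estimation of [ISSS19]. Our lower bounds build on the nested machine sets of [ANR95] and on the summability argument familiar from unbounded one-way trading [C+15]. An unknown stopping time for i.i.d. inputs is studied in [BKK22].

## 2 Bandits with Knapsacks

In round $t$ the adversary chooses, based on the history, a distribution of rewards $R_t(a)\in[0,1]$ and consumption vectors $C_t(a)\in[0,1]^d$ for $a\in[K]$. The player simultaneously chooses an action and sees only that action's outcome. A *null action* has zero reward and consumption. The history includes the player's past coin tosses.

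We let all $T$ rounds take place. The player's reward $\mathtt{REW}$ counts the rounds before the total consumption of some resource first exceeds $B=\rho T$, where $0<\rho\le1$.

The *environment* of round $t$ is $m_t=(r_t,c_t)$, the expectation of $(R_t,C_t)$ given the history. Write $\mathbf m=(m_1,\dots,m_T)$. We extend $r_t$ and $c_t$ linearly to distributions $x\in\Delta([K])$, and a set of rounds as a subscript denotes a sum, as in $r_S(x)=\sum_{t\in S}r_t(x)$. Vector inequalities are coordinatewise. Scaling a distribution down moves the remaining probability to the null action.

As in [FT23], the benchmark is the best fixed distribution with a stopping time:
$$\mathtt{OPT}=\max\{r_{[\tau]}(x):\ \tau\in[T],\ x\in\Delta([K]),\ c_{[\tau]}(x)\le B\}.$$
Fix a maximizer $(x^*,\tau^*)$. For an interval $I$, let $\mathtt{OPT}(I)=r_{I\cap[\tau^*]}(x^*)$.

## 3 Worlds and Ladders

**Definition 3.1.** Fix $K$, $d$ and $\rho$. A *world* $\mathcal M$ is a nonempty set of environments. An algorithm is *$\Gamma$-competitive in $\mathcal M$* if $\mathbb E[\mathtt{REW}]\ge\mathtt{OPT}/\Gamma-o(T)$ uniformly over fixed sequences in $\mathcal M^T$, played without noise. The *ratio* $\gamma(\mathcal M)$ is the infimum of the achievable $\Gamma\ge1$, over algorithms that may depend on $\mathcal M$ and see all of $m_t$ after round $t$. The *floor* is
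$$v(\mathcal M)=\inf_{m\in\operatorname{conv}\mathcal M}V(m),\qquad\text{where } V(r,c)=\max\{r(x):c(x)\le\rho\}.$$

Every sequence in $\mathcal M^T$ has $\mathtt{OPT}\ge Tv(\mathcal M)$, as we see by taking $\tau=T$ and averaging the environments.

**Definition 3.2.** A *ladder* in $\mathbf m$ is a list of nonempty sets of rounds $S_1,\dots,S_n$, called *rungs*, each entirely before the next. The value of rung $j$ is
$$O_j=\max\{r_{S_j}(x):c_{S_1\cup\dots\cup S_j}(x)\le B\}.$$
A *plan* is a list of distributions $y_1,\dots,y_n$ with $\sum_j c_{S_j}(y_j)\le B$. For $D\ge0$, let $\ell_D(\mathbf m)$ be the least $\ell\ge1$ such that every ladder has a plan with
$$D+\sum_{k\le j}r_{S_k}(y_k)\ \ge\ O_j/\ell\qquad\text{for all }j.\tag{1}$$
The *ladder number* $\ell(\mathcal M)$ is the supremum of $\ell_{Tv(\mathcal M)}(\mathbf m)$ over all $T$ and all $\mathbf m\in(\operatorname{conv}\mathcal M)^T$.

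The number $\ell_D(\mathbf m)$ is nonincreasing in $D$. It is at most $1/\rho$: if $x_j$ attains $O_j$, then $y_j=\rho x_j$ is a plan.

**Lemma 3.3.** *Every world satisfies $\ell(\mathcal M)\le\gamma(\mathcal M)$.*

The adversary plays the rungs in order and then drops to the floor. The expected play of a competitive algorithm is then a plan. Appendix A gives the details.

**Remark 3.4.** Bounding a ladder number involves no learning. For example, let $d=1$ and suppose $p\,c(a)\le r(a)\le\kappa p\,c(a)$ throughout, for some $p>0$, as in online knapsack [ZCL08]. Then $O_j\le\kappa pB$. One plan plays $x_1,x_2,\dots$ until the budget ends, and earns at least $\min\{O_j,pB\}$ by rung $j$. For each integer $1\le i\le\log_2\kappa$, another plan plays $x_j$ only in the first rung with $O_j\ge2^ipB$. Averaging these plans gives $\ell_0(\mathbf m)\le2\log_2(2\kappa)$, although $\sigma_r$ and $\sigma_c$ may be $0$.

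## 4 Estimates and Algorithm

Fix a failure probability $\delta\in(0,1)$ and a nondecreasing $\psi:[1,\infty)\to[1,\infty)$ with $\sum_{k\ge0}1/\psi(2^k)\le1$. For large absolute constants $C_1,C_2$, put
$$L=\log_2(2d),\quad \Lambda=\log_2(2KdT/\delta),\quad P=C_1\Lambda^2/\rho,\quad \mathtt{Reg}=C_2P\sqrt{KT\Lambda}.$$
We assume $\mathtt{Reg}\le T/4$, since otherwise our guarantees are trivial. This implies $B^2\ge C_2^2KT\Lambda^5$.

**Estimates.** In each round the player *explores* with probability $\rho/16$ by playing a uniformly random action. Let $W=16K/\rho$, and note that $W\le\mathtt{Reg}$. If she explores action $a$ in round $t$, set $\hat r_t(a)=WR_t(a)$ and $\hat c_t(a)=WC_t(a)$. All other estimates are zero. For a nonempty set of rounds $S$, let
$$\hat O(S)=\max\{\hat r_S(x):\hat c_{[\max S]}(x)\le3B\}.$$

**Sessions.** When not exploring, the player follows EXP3.P [ACFS02]. Her *gain* $G_t$ and *usage* $U_t$ are her reward and consumption vector in such a round, and are zero in exploration rounds.

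A *session* is a run of consecutive rounds served by a fresh copy of EXP3.P. Before each round the player sets a price vector $p_t\ge0$, and the copy receives the payoff $G_t-\langle p_t,U_t\rangle$. As a safeguard, she switches permanently to the null action if $\|p_t\|_1$ would exceed $P$. Each session of Algorithm 1 below has a *level*, which is also the level of its rounds.

**Lemma 4.1.** *Let $E=\min\{B,\mathtt{Reg}\}$. With probability at least $1-\delta$, all of the following hold.*

1. *At most $B/4$ rounds explore.*
2. *Let $S$ be an interval, or the rounds of one level within an interval. For every $x$ we have $\hat r_S(x)\le2r_S(x)+E$ and $r_S(x)\le2\hat r_S(x)+E$. The same holds for each coordinate of the consumption.*
3. *Every prefix $I$ of every session satisfies*
$$\tfrac12\max_x\sum_{t\in I}\big(r_t(x)-\langle p_t,c_t(x)\rangle\big)+\sum_{t\in I}\langle p_t,U_t\rangle\ \le\ G_I+\mathtt{Reg}.\tag{2}$$

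We call this the *good event*. Both terms on the left of (2) are nonnegative. The lemma is proved in Appendix B.

**Algorithm based on building a ladder.** Level $j$ prices the resources at $\lambda_jw$, where $\lambda_j$ doubles with the level and $w$ is a vector of exponential weights with rate $\eta=24L/B\le1$.

The algorithm keeps an open rung $S_j$ for each level. The number $H_j$ is the *height* of a ladder made from levels at most $j$, namely the sum of its estimated rung values, each divided by its price. This is the budget needed to buy those values at those prices. The number $b_j$ is the height of the ladder on which $S_j$ rests. Prices rise when the player earns and fall when the height grows.

> **Algorithm 1.** *Input:* a guess $g\ge1$, an allowance $z$, a step $D$, and weights $w\ge0$ with $\|w\|_1=1$.
>
> Set $J=1+\lceil\log_2(T/D)\rceil$ and $H^*=60gB$. For $j\in[J]$ set $\lambda_j=2^{j-1}D/z$, $S_j=\emptyset$ and $b_j=H_j=0$. Let $H$ always denote $\max_jH_j$. Start a session at level $1$. In each round $t$, with $j$ the current level:
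>
> 1. Play with prices $\lambda_jw$. Then multiply each $w_i$ by $1+\eta U_{t,i}$.
> 2. Add $t$ to $S_j$ and set $H_j\leftarrow\max\{H_j,\ b_j+\hat O(S_j)/\lambda_j\}$.
> 3. *Reset* every level $k>j$ with $H_k<H_j$: set $S_k\leftarrow\emptyset$, $b_k\leftarrow H_j$ and $H_k\leftarrow H_j$.
> 4. Apply the first of these rules whose condition holds, if any.
>    - If $H\ge H^*$, return.
>    - If the session's gain is at least $D$, *go up*: start a session at level $\min\{j+1,J\}$.
>    - If $H$ has grown by at least $2^{1-j}H^*$ in this session, *go down*: start a session at level $j-1$.

The full algorithm first earns enough to pay for the slack $D$ in (1), and then doubles its guess. Let $\pi_0=1$ and $\pi_k=\max\{1/\psi(2^{k-1}),(k+1)^{-2}\}$ for $k\ge1$. This sequence is nonincreasing and sums to at most $3$.

> **Algorithm 2.** *Input:* $g_0\ge1$ and $D_0,D$ with $\mathtt{Reg}\le D_0\le D\le T$.
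>
> 1. *Warm-up.* Let $N=8\log_2(dD/D_0)+72$. Run one session until its gain is at least $D$. Each price starts at $D_0/(dB)$, and after round $t$ price $i$ is multiplied by $1+NU_{t,i}/B$.
> 2. Let $w$ be uniform. For $k=0,1,\dots$, rescale the current $w$ to sum to $1$ and call Algorithm 1 with step $D$, guess $g_k=2^kg_0$ and allowance $z_k=\frac{B}{504}\min\{1/L,\pi_k\}$.

## 5 Guarantees of Algorithm 2 in Every World

The main lemma says that Algorithm 1 spends little, keeps up with the benchmark, and returns only if its guess was too small.

**Lemma 5.1.** *Consider a call of Algorithm 1 with $\mathtt{Reg}\le D\le T$ and $z\le B/(504L)$. Let $I$ be its interval of rounds and $F=60gB/z$. On the good event:*

- *(a) $\|w\|_1\le1+21\eta z\le2$ throughout the call;*
- *(b) $\mathtt{OPT}(I)\le10F(G_I+D)$;*
- *(c) if the call returns, then $\ell_D(\mathbf m)>g$.*

*Proof sketch.* Up-moves and down-moves between adjacent levels pair off. Each up-move earns $D$ and each down-move adds height. This pairing bounds both the spending by the height and the height's growth by the gain. For (b), a potential argument shows that the benchmark's reward at level $j$ is covered by growth of $H$ at levels $j$ and above. For (c), the numbers $1/\lambda_j$ and the final weights $w$ certify that (1) is infeasible for the stored ladder. All proofs for this section are given in full in Appendix C.

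**Lemma 5.2.** *Let Algorithm 2 run on an interval $I$, and let $\ell=\ell_D(\mathbf m)$. Put $\Phi=g_0L$ if $g_0\ge\ell$, and $\Phi=\ell L+\ell\psi(\ell)$ otherwise. On the good event, the safeguard is never used, $U_I\le B/2$, and*
$$\mathtt{OPT}(I)\le D_0+O\big(\log(2dD/D_0)+\Phi\big)\,(G_I+\mathtt{Reg}).$$

It remains to choose $D\ge Tv(\mathcal M)$. The average environment of any prefix lies in $\operatorname{conv}\mathcal M$, so a short initial session gives an upper bound on the floor.

**Theorem 5.3.** *Let an adaptive adversary choose its environments in a world $\mathcal M$, and let $\ell=\ell(\mathcal M)\le\gamma(\mathcal M)$. With probability at least $1-\delta$, the player can guarantee*
$$\mathtt{REW}\ge\mathtt{OPT}/\Gamma-\mathtt{Reg},$$
*where*

- *(a) $\Gamma=O(g\log2d)$, if she is given only $v(\mathcal M)$ and a number $g\ge\ell$;*
- *(b) $\Gamma=O(\ell\log2d+\ell\psi(\ell))$, if she is given only $v(\mathcal M)$;*
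- *(c) $\Gamma=O(\ell\log2d+\ell\psi(\ell)+\log(1/\rho))$, if she is given nothing about $\mathcal M$.*

*The hidden constants are absolute. In (c), $\mathcal M$ may be taken to be the realized set $\{m_1,\dots,m_T\}$.*

Part (a) with $\delta=1/T$, together with Lemma 3.3, gives the characterization.

**Corollary 5.4.** *Every world satisfies $\ell(\mathcal M)\le\gamma(\mathcal M)\le O(\log2d)\cdot\ell(\mathcal M)$.*

**Remark 5.5.** Lemma 5.2 with $D_0=D=\mathtt{Reg}$ and $g_0=1$ gives the bound in (b) on every sequence, with that sequence's own number $\ell_0(\mathbf m)$. It therefore also applies to restrictions that involve the order of the rounds.

**Remark 5.6.** Our constants are large, and the algorithm alone is not no-regret on stochastic inputs. To come close, follow it with probability $\varepsilon$ in each round and follow Algorithm 1 of [FT23] otherwise. Split the budget in the same proportion and report zeros to the algorithm not followed. Scaling the environments and the budget together preserves the ladder number. The combination therefore earns a $1-\varepsilon$ fraction on stochastic inputs, up to sublinear regret. It satisfies (c) with $\rho$ replaced by $\varepsilon\rho$ and $\Gamma$ multiplied by $1/\varepsilon$.

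## 6 Impossibility Results for Unknown Worlds

The following bounds hold even with full feedback and without noise. In each part, the worlds share one finite action set.

**Theorem 6.1.**

- *(a) Let $n,h\ge1$ be integers, $d=2^h+h$ and $\rho\le1/(n2^{h+1})$. There are finitely many worlds, each with floor $0$ and ratio at most $2n$, such that an algorithm that is $\Gamma$-competitive in all of them has $\Gamma\ge nh/2$. Their union has ladder number at most $2n$.*
- *(b) Let $d=1$ and let $N\le1/\rho$ be a positive integer. There are worlds $\mathcal M_1,\dots,\mathcal M_N$ with floor $0$ and $\gamma(\mathcal M_n)\le n$, such that an algorithm that is $\Gamma_n$-competitive in each $\mathcal M_n$ has $\sum_n1/\Gamma_n\le2$.*
- *(c) Let $d=1$, and let the integers $N,q\ge2$ and $n\ge1$ satisfy $q^n\ge N$ and $\rho\le q^{-2N}$. There are $N$ worlds, each with ratio at most $n+2$, such that an algorithm that is $\Gamma$-competitive in all of them has $\Gamma\ge N/4$.*

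Part (a) shows that the factor $\log d$ is needed in both Theorem 5.3 and Corollary 5.4.

Part (b) and Theorem 5.3(b) give an exact criterion, by Cauchy condensation. For nondecreasing $\psi$, a ratio of $O(\gamma\psi(\gamma))$ is achievable in all one-resource worlds of floor $0$, uniformly in $\rho$, if and only if $\sum_k1/\psi(2^k)<\infty$. Part (b) with $\rho=1/N$ also excludes $O(\gamma\log2\gamma+\log(1/\rho))$, because $\sum_{\log N\le n\le N}1/(n\log2n)$ is unbounded.

Part (c) with $q=2$ forces $\Omega(\log(1/\rho))$ on worlds of ratio $O(\log\log(1/\rho))$. With $q=N$ and $n=1$ it forces $\Omega(\log(1/\rho)/\log\log(1/\rho))$ on worlds of ratio at most $3$.

These bounds treat the three terms separately. We do not claim that their sum is optimal for every triple $(\gamma,d,\rho)$. The proof is in Appendix D.

## A Deferred Proof of Section 3

**Proof of Lemma 3.3.** Fix a ladder $S_1,\dots,S_n$ in some $\mathbf m\in(\operatorname{conv}\mathcal M)^T$, an environment $m^\circ\in\operatorname{conv}\mathcal M$, and a $\Gamma$-competitive algorithm. We may assume that the algorithm plays null once a budget is exceeded, so it overspends by at most $1$.

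The average environment of $S_k$ is the mean of a finitely supported distribution $\mu_k$ on $\mathcal M$. Likewise $m^\circ$ is the mean of such a distribution $\mu^\circ$. Take horizon $MT$ and budget $MB$, with $M\to\infty$. Input $j$ has blocks $k=1,\dots,j$, where block $k$ consists of $M|S_k|$ independent draws from $\mu_k$. Its remaining rounds are independent draws from $\mu^\circ$.

Let $y_k$ be the expected empirical distribution of the actions in block $k$. It is the same for all inputs $j\ge k$. Each action is independent of its round's draw, so block $k$ has expected reward $Mr_{S_k}(y_k)$ and expected consumption $Mc_{S_k}(y_k)$. Input $n$ gives $\sum_kc_{S_k}(y_k)\le B+1/M$.

In the remaining rounds of input $j$, the expected action counts divided by $MT$ define a distribution whose consumption in $m^\circ$ is at most $\rho+1/(MT)$. These rounds therefore earn at most $MTV(m^\circ)+o(M)$ in expectation.

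By the law of large numbers, a slightly scaled-down maximizer of $O_j$ is feasible through block $j$ with probability tending to $1$. Hence $\mathbb E[\mathtt{OPT}]\ge MO_j-o(M)$, and competitiveness gives
$$TV(m^\circ)+\sum_{k\le j}r_{S_k}(y_k)\ge O_j/\Gamma-o(1)\qquad\text{for all }j.$$
Let $M\to\infty$, and then let $V(m^\circ)\to v(\mathcal M)$ and $\Gamma\to\gamma(\mathcal M)$. By compactness we obtain a plan satisfying (1) with $D=Tv(\mathcal M)$ and $\ell=\gamma(\mathcal M)$. ∎

## B Deferred Proof of Section 4

**Proof of Lemma 4.1.** Let $Y_t\in[0,1]$ be adapted, with conditional means $y_t$. By convexity, the conditional expectations of $e^{Y_t}$ and $e^{-Y_t}$ are at most $e^{2y_t}$ and $e^{-y_t/2}$. By Markov's inequality, each of
$$\textstyle\sum_t Y_t\le2\sum_t y_t+u\qquad\text{and}\qquad\sum_t y_t\le2\sum_t Y_t+2u$$
fails with probability at most $e^{-u}$.

Apply this to the exploration indicators $\xi_t$. Apply it also to $\hat r_t(a)/W$ and $\hat c_{t,i}(a)/W$, multiplied by the indicator of $t\in S$. The estimates are unbiased, and a round's level is fixed before the round. There are polynomially many choices of interval, level, action and resource, so $u=O(\Lambda)$ suffices for a union bound. The additive error is $O(W\Lambda)=O(K\Lambda/\rho)$. Since $B^2\ge C_2^2KT\Lambda^5$, this is at most $\min\{B/8,\mathtt{Reg}\}$ for large $C_2$. Items 1 and 2 follow, the latter by linearity in $x$.

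For item 3 we use the standard guarantee of EXP3.P ([ACFS02]; see [BC12, Chapter 3]). With payoffs in $[0,1]$ chosen by an adaptive adversary, its regret over $T$ rounds is $O(\sqrt{KT\log(K/\delta')})$ with probability at least $1-\delta'$. We tune it with $\delta'=\delta/(4T^2)$ and rescale payoffs from $[-P,1]$.

Fix $t_1\le t_2$ and condition on a history at which a session starts in round $t_1$. The payoff of action $a$ is $(1-\xi_t)(R_t(a)-\langle p_t,C_t(a)\rangle)$. Replace all payoffs by zero after round $t_2$ or after the session ends. The guarantee then bounds the regret on this prefix by $O(P\sqrt{KT\Lambda})$.

By the Azuma–Hoeffding inequality, each action's total payoff on the prefix is within $O(P\sqrt{T\Lambda})$ of $(1-\rho/16)\sum_t(r_t(a)-\langle p_t,c_t(a)\rangle)$. Take a union bound over $t_1$, $t_2$ and $a$. The maximum over actions is nonnegative because of the null action, so the factor $1-\rho/16$ may be lowered to $1/2$. This gives (2). ∎

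## C Deferred Proofs of Section 5

**Proof of Lemma 5.1.** Let $w_t$ be the weights used in round $t$. The argument applies to the call truncated at any round.

*Counting sessions.* Every session but the last goes up or down. None goes down from level $1$, because the call would return first. So there are at most as many down-moves as up-moves, and at most $2G_I/D+1$ sessions in all.

Give each session at level $j$ the *mass* $2^{1-j}$. The total mass is at most $7$, by the following four bounds.

- Sessions that go down have mass at most $1$. Each raises $H$ by at least its mass times $H^*$, and $H<H^*$ when the last session starts.
- Sessions that go up from levels below $J$ have mass at most $4$. Up-moves from level $j$ outnumber down-moves from level $j+1$ by at most one, which gives the bound $2\cdot1+\sum_j2^{1-j}$.
- Sessions that go up from level $J$ have mass at most $(T/D)2^{1-J}\le1$.
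- The last session has mass at most $1$.

*Part (a).* A session gains less than $D+1$, so the right side of (2) is at most $3D$. Divide (2) by $\lambda_j$ and use $D/\lambda_j=2^{1-j}z$. For every prefix $I'$ of a level-$j$ session and every $x$, we get
$$\sum_{t\in I'}\langle w_t,U_t\rangle\le3z\,2^{1-j},\qquad \frac{r_{I'}(x)}{\lambda_j}\le\sum_{t\in I'}\langle w_t,c_t(x)\rangle+6z\,2^{1-j}.\tag{3}$$
Round $t$ raises $\|w\|_1$ by $\eta\langle w_t,U_t\rangle$. Summing the first inequality over the sessions proves (a).

*Part (b).* Let $Q=I\cap[\tau^*]$, let $Q_j$ be its rounds of level $j$, and let $h_j$ be the total growth of $H$ in the rounds of $Q_j$. For $t\le\tau^*$ we have $\hat c_{[t]}(x^*)\le2B+E\le3B$. So throughout $Q$,
$$\phi_j:=b_j+\hat r_{S_j}(x^*)/\lambda_j\ \le\ H_j\ \le\ H.$$
The gap $H-\phi_j$ starts at zero. Consider a round $t\in Q$ of level $k$.

- If $k>j$, the gap rises by the growth of $H$.
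- If $k=j$, the gap changes by the growth of $H$ minus $\hat r_t(x^*)/\lambda_j$.
- If $k<j$, the gap does not rise. A reset can only increase $\phi_j$. If $H$ grows, then level $j$ is reset and the gap becomes zero.

The final gap is nonnegative, so $\hat r_{Q_j}(x^*)/\lambda_j\le\sum_{k\ge j}h_k$. Since prices double with the level,
$$\hat r_Q(x^*)\le\sum_kh_k\sum_{j\le k}\lambda_j\le2\sum_k\lambda_kh_k.\tag{4}$$

One round of level $k$ raises $H$ by at most $W/\lambda_k$, because the feasible set in $\hat O$ shrinks with time and $\hat r_t\le W$. Before its last round, a session at level $k$ has raised $H$ by less than $2^{1-k}H^*=FD/\lambda_k$. Each session thus contributes at most $FD+W\le(F+1)D$ to $\sum_k\lambda_kh_k$. By (4), the session count and Lemma 4.1,
$$\mathtt{OPT}(I)\le2\hat r_Q(x^*)+E\le4(F+1)(2G_I+D)+D\le10F(G_I+D),$$
where the last step uses $F\ge4$.

*Part (c).* A *witness* for a number $h$ is a ladder $(S'_k)$, indexed by an increasing and possibly empty list of levels, such that $h=\sum_k\hat O(S'_k)/\lambda_k$ and each $S'_k$ is a past or present value of the variable $S_k$. We claim that at all times:

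- $H_j$ has a witness using levels at most $j$;
- $b_j$ has a witness using levels below $j$ and only rounds up to the last reset of level $j$.

Initially the empty witness works. If step 2 changes $H_j$, we append $S_j$ to the witness of $b_j$. Step 3 copies a witness to higher levels. This proves the claim.

Level $k$ is reset only in rounds of lower level. Hence $S'_k$ consists of the level-$k$ rounds of an interval, and it is a union of prefixes of distinct level-$k$ sessions.

Suppose the call returns. Take a witness for $H\ge H^*$, with true rung values $O_k$. If $x$ attains $\hat O(S'_k)$, then its true consumption up to round $\max S'_k$ is at most $6B+E\le7B$. So $x/7$ is feasible in the definition of $O_k$, which gives $O_k\ge(\hat O(S'_k)-E)/14$. Since $E\le D$ and $\sum_kD/\lambda_k\le2z$,
$$\sum_kO_k/\lambda_k\ge(H^*-2z)/14.\tag{5}$$

Suppose also that $\ell_D(\mathbf m)\le g$, and take a plan $(y_k)$ satisfying (1) with $\ell=g$. Divide the constraint for level $j$ by $\lambda_j$ and sum. Using $\sum_{j\ge k}1/\lambda_j\le2/\lambda_k$, we get
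$$\frac1g\sum_k\frac{O_k}{\lambda_k}\le2z+2\sum_k\frac{r_{S'_k}(y_k)}{\lambda_k}.$$
The weights only increase during the call. Let $\bar w$ be their final value. The second inequality of (3), the mass bound and part (a) give
$$\sum_k\frac{r_{S'_k}(y_k)}{\lambda_k}\le\Big\langle\bar w,\sum_kc_{S'_k}(y_k)\Big\rangle+42z\le2B+42z.$$
With (5) and $z\le B/504$, this yields $H^*\le14g(4B+86z)+2z<60gB$, a contradiction. ∎

**Proof of Lemma 5.2.** The price bounds below use (2) only for rounds already played. They therefore show by induction on the rounds that the safeguard is never used. We also use $1+u\ge2^u$ for $u\in[0,1]$.

*Warm-up.* Let $G'$ be its gain so far, and note that $N\le80\Lambda\le B$. By (2), the current prices satisfy
$$B\|p\|_1=D_0+N\sum_t\langle p_t,U_t\rangle\le D_0+N(G'+\mathtt{Reg})\le4ND.\tag{6}$$
Thus $\|p\|_1\le4N/\rho\le P$. If some resource has usage $u$, its price has grown by a factor of at least $2^{Nu/B}$. So
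$$2^{Nu/B}\le4N\cdot dD/D_0\le2^{N/8}\cdot2^{N/8},$$
and $u\le B/4$.

Prices only increase, and $x^*$ consumes at most $B$ of each resource up to $\tau^*$. By (2) and (6), the warm-up's part of $\mathtt{OPT}(I)$ is at most
$$2(G'+\mathtt{Reg})+B\|p\|_1\le D_0+(N+2)(G'+\mathtt{Reg}).$$

*Prices in the calls.* By Lemma 5.1(c), call $k\ge1$ starts only if $2^{k-1}\le g_{k-1}<\ell\le1/\rho\le T$. So $k=O(\Lambda)$. By Lemma 5.1(a), the price vectors of call $k$ have norm at most
$$2\lambda_J\le4T/z_k=O\big(\max\{L,(k+1)^2\}/\rho\big),$$
which is at most $P$ for large $C_1$.

*Usage in the calls.* Call $k$ multiplies $\|w\|_1$ by at most $1+21\eta z_k\le1+L\pi_k$. Undoing the rescalings, a resource with total usage $u$ over all calls satisfies
$$2^{\eta u}\le d\prod_k(1+L\pi_k)\le de^{3L}\le2^{6L}.$$
So $u\le B/4$. Together with the warm-up, this gives $U_I\le B/2$.

*Reward in the calls.* If any call starts, the warm-up has already gained $D$, so $D\le G_I$. Let $k$ be the last call. The numbers $F_i=60g_iB/z_i$ at least double with $i$. By Lemma 5.1(b), the calls' part of $\mathtt{OPT}(I)$ is at most $10F_k(G_I+2D)\le30F_kG_I$.

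If $k=0$, then $F_k=O(g_0L)=O(\Phi)$. If $k\ge1$, then $g_0<\ell$, $g_k<2\ell$ and $1/\pi_k\le\psi(2^{k-1})\le\psi(\ell)$. So again $F_k=O(\Phi)$. ∎

**Proof of Theorem 5.3.** We work on the good event. In each case below, exploration consumes at most $B/4$ of each resource and the other rounds at most $3B/4$. Hence $\mathtt{REW}$ is at least the total gain.

For (a) and (b), run Algorithm 2 from round $1$ with $D=\max\{Tv(\mathcal M),2\,\mathtt{Reg}\}$ and $D_0=D/2$. Take $g_0=g$ in (a) and $g_0=1$ in (b). Then $\ell_D(\mathbf m)\le\ell(\mathcal M)$. Since $\mathtt{OPT}\ge Tv(\mathcal M)$, we also have $D_0\le\mathtt{OPT}/2+\mathtt{Reg}$. Lemma 5.2 gives both claims after moving $\mathtt{OPT}/2$ to the left side.

For (c), run one session with zero prices in the first $n_0=\lfloor B/4\rfloor\ge B/8$ rounds. Put
$$D_0=2(G_{[n_0]}+\mathtt{Reg}),\qquad D=\min\{T,\ 8D_0/\rho\}.$$
Then $\mathtt{Reg}\le D_0\le D\le T$. Run Algorithm 2 with $g_0=1$ on the remaining rounds.

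By (2), $\max_xr_{[n_0]}(x)\le D_0$. This has two consequences. First, $\mathtt{OPT}([n_0])\le D_0$. Second, the average of the first $n_0$ environments has $V\le8D_0/B$. So every world $\mathcal M$ containing the realized environments has $Tv(\mathcal M)\le D$, and hence $\ell_D(\mathbf m)\le\ell(\mathcal M)$. Lemma 5.2 now gives
$$\mathtt{OPT}\le2D_0+O\big(\log(16d/\rho)+\ell L+\ell\psi(\ell)\big)(\mathtt{REW}+\mathtt{Reg}).$$
Finally $D_0\le2(\mathtt{REW}+\mathtt{Reg})$, which proves (c). ∎

## D Deferred Proof of Section 6

**Proof of Theorem 6.1.** Each construction uses finitely many *requests*. A request has a finite menu of options, each with a reward and a consumption vector, and it can always be rejected for nothing. The *empty* request has no other option.

An action is a rule that picks an option for every request, and the null action always rejects. Each request then defines an environment, and the player can in effect choose after seeing the request. We ignore rounding, which changes rewards by $O(1)$. As in Appendix A, algorithms overspend by at most $1$.

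All three parts use the following bound. If $u_k\ge0$, $\sum_ku_k\le1+o(1)$ and $q\ge2$, then
$$\sum_s\sum_{k\le s}q^{k-s}u_k\le2+o(1).\tag{7}$$

*Part (a).* The resources are $2^h$ machines and one *cap* for each size $2,4,\dots,2^h$. Stage $s\in[nh]$ has size $q_s=2^{h+1-\lceil s/n\rceil}$, so each size has $n$ stages.

For each set $A$ of $q_s$ machines there is a request $(s,A)$, which may be assigned to any machine in $A$. An assignment earns $2^{s-nh}/q_s$. It consumes one unit of that machine and $1/q_s$ of the cap for size $q_s$. Because of the caps, a feasible fractional allocation of $\mu_s$ requests of each stage $s$ earns at most
$$\sum_s\frac{2^{s-nh}}{q_s}\min\{\mu_s,q_sB\}.\tag{8}$$
Each chain $A_1\subset A_2\subset A_4\subset\dots\subset A_{2^h}$ with $|A_q|=q$ defines a world. It consists of the requests $(s,A_{q_s})$ and the empty request, so its floor is $0$.

A player who knows the chain accepts the first $q_sB/(2n)$ requests of stage $s$ and spreads them evenly over $A_{q_s}\setminus A_{q_s/2}$. This is feasible and earns at least a $1/(2n)$ fraction of (8). So each world has ratio at most $2n$.

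For the lower bound, draw the chain uniformly at random. Input $s$ presents $q_kB$ requests of stage $k$ for $k=1,\dots,s$, followed by empty requests. It fits in $T$ rounds by the assumption on $\rho$, and it has $\mathtt{OPT}\ge2^{s-nh}B$.

Let $u_kq_kB$ be the expected number of stage-$k$ requests accepted, which is the same for all inputs $s\ge k$. Given the sets revealed through stage $k$, the machine in $A_1$ is uniform in $A_{q_k}$. On the last input its expected load is therefore $B\sum_ku_k$, so $\sum_ku_k\le1+o(1)$. Competitiveness on input $s$ gives $\sum_{k\le s}2^{k-s}u_k\ge1/\Gamma-o(1)$. By (7), $nh/\Gamma\le2$.

Finally, consider a ladder in the union of the worlds. Write each environment as a mixture of requests, so that each rung holds fractional amounts of requests. For each stage $s$, mark the earliest $q_sB$ units, or all of them if there are fewer. Serve a $1/(2n)$ fraction of everything marked.

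Each cap then has load at most $B/2$. For any set $X$ of machines, the served requests whose sets lie in $X$ have total amount at most $\sum_{q\le|X|}qB/2\le|X|B$, where $q$ ranges over the sizes. By Hall's theorem they can be assigned fractionally within the budgets. The assignment in each rung is realized by a distribution over rules, so it defines a plan. By rung $j$ this plan earns a $1/(2n)$ fraction of (8) for the first $j$ rungs, which is at least $O_j/(2n)$.

*Part (b).* Accepting request $s\in[N]$ earns $2^{s-N}$ and consumes $1$. The world $\mathcal M_n$ consists of requests $1,\dots,n$ and the empty request. Accepting the first $B/n$ copies of each request is $n$-competitive in it.

Input $n$ presents $B$ copies of each of the requests $1,\dots,n$ in order, followed by empty requests. Let $u_sB$ be the expected number of copies of request $s$ accepted, so that $\sum_su_s\le1+o(1)$. Competitiveness gives $\sum_{s\le n}2^{s-n}u_s\ge1/\Gamma_n-o(1)$, and (7) finishes the proof.

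*Part (c).* Request $s\in[N]$ has a *paid* option with reward $q^{s-N}$ and consumption $1$. It also has a *free* option with reward $\rho$ and consumption $0$. For $k\in[N]$, the *tail* request $k$ has only a free option, with reward $\rho q^{k-N-n}$. The world $\mathcal M_k$ consists of requests $1,\dots,k$ and tail $k$.

A player who knows $k$ pays for the first $B/n$ copies of each request $s>k-n$, and otherwise takes the free option. Paid rewards are at least $\rho$, so she earns at least the sum of the free rewards over all rounds. That sum is at least $Bq^{k-N-n}$, which bounds what the benchmark earns from paid options with $s\le k-n$. She also earns at least a $1/n$ fraction of what it earns from the other paid options. Hence $\gamma(\mathcal M_k)\le n+2$.

Input $k$ presents $B$ copies of each of the requests $1,\dots,k$ in order, followed by copies of tail $k$. It has $\mathtt{OPT}\ge Bq^{k-N}$, and free options earn at most $NB\rho+Bq^{k-N-n}$ on it. Let $u_sB$ be the expected number of paid copies of request $s$, so that $\sum_su_s\le1+o(1)$. Then
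$$\frac1\Gamma\le\sum_{s\le k}q^{s-k}u_s+N\rho q^{N-k}+q^{-n}+o(1).$$
Summing over $k$ and using (7) gives $N/\Gamma\le2+N\rho q^N+Nq^{-n}\le4$. ∎
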